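# Black-Box Tracking with Logarithmic Overhead Costs a Factor Θ(log log T) in Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns sequential prediction when the best expert in a large class changes over time. The usual remedy runs several copies of a learner designed for the static problem. Suppose the loss is exp-concave and the learner has regret $\rho\ge4\ln T$ over $T$ rounds. Known reductions then pay $O(\rho)$ per change with $T^{\Omega(1)}$ operations per round, or $O(\rho\log T)$ per change with $O(\log T)$ operations. We determine the optimal trade-off for learners that also report an approximation of the best expert's loss, as exponential weights does. With $K\gtrsim\log T$ operations per round, the minimax adaptive regret is of order $\rho\log(2\log T/\log K)$. At logarithmic overhead, the factor $\log T$ therefore drops to $\log\log T$. Removing it entirely requires polynomial overhead, even for an exact Bayesian mixture. The algorithm has two steps: a backward scan of the data raises alarms at several thresholds, and each alarm starts a copy with a random lifetime. Both the randomization and the reordering of the data are shown to be necessary.

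## 1 Introduction

Predicting a sequence whose best model changes over time is a classical problem in source coding [1, 2] and in learning theory [3]. Methods for it fall into two groups. *Model-specific* methods exploit the structure of one class of predictors. *Black-box* methods take a learner that competes with the best fixed expert and turn it into one that competes with a changing expert. The latter inherit any fast implementation of the learner, so they apply to very large and non-convex classes. Their cost is measured by the *overhead*, the number of operations on the learner per round.

Several such reductions are known for exp-concave losses. If the learner has regret $\rho$, starting a copy in every round gives regret $O(\rho+\log T)$ on every interval, with overhead of order $T$ [2, 4, 6]. Dyadic lifetimes reduce the overhead to $O(\log T)$ but multiply the regret by $\log T$ [5, 6, 8]. György, Linder and Lugosi [7] unified these schemes. They obtain the optimal order of regret with overhead $O(T^\gamma\log T)$ for any $\gamma>0$, and lose a logarithmic factor at $\gamma=0$. The same trade-off appears in online convex optimization [9]; see [10] for a recent account.

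Less is known about what is necessary. Lu and Hazan [11] call the overhead the main open problem in dynamic online learning. They reduce it to $O(\log\log T)$ at the price of a small power of the interval length, and prove a limitation for a recursive method of analysis. Computational lower bounds exist for other questions, such as static regret with an optimization oracle [12] and tracking a few recurring comparators [13]. To our knowledge, it has remained open whether a general reduction can attain the optimal regret with subpolynomial overhead, and whether the trade-off of [7] can be improved. We answer both questions for base learners that report an approximate optimal loss.

Several of our tools have precedents. Data-driven restarts were used in [4] for memoryless sources. Geng and Michailidis [16] detect changes by thresholding the error of a model trained on a neighboring window, resuming after each detection. Our detectors have a similar form, although we use none of their guarantees. Random pruning of past time points occurs in particle filters [14] and streaming algorithms [15]. Our mixing rule is a standard specialist construction [17, 18], and splitting an interval at its highest dyadic point is standard for range queries [19].

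The contributions are the following.

I. We give a randomized reduction with overhead $O(\log T)$ and regret $O((\rho+\log T)\log\log T)$ on all intervals, for an arbitrary expert class. With overhead $O(K)$, the factor $\log\log T$ becomes $\log(2\log T/\log K)$ (Theorem 4.1).

II. We prove a matching lower bound. It holds with a single change, for an exact Bayesian mixture that can be queried on arbitrary reorderings, repetitions and relabelings of the data (Theorem 4.2).

III. We show that the trade-off of [7] is optimal for deterministic reductions, and for randomized ones that feed each copy consecutive examples in chronological order (Theorem 4.3).

Section 2 sets up the problem, Section 3 presents the algorithm, and Section 4 states the guarantees. Sections 5 and 6 give examples and a discussion. Section 7 constructs the hard instances, and Section 8 contains the proofs.

## 2 Problem Formulation

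A sequence of examples $z_t=(x_t,y_t)$, $1\le t\le T$, is fixed in advance, with $T\ge16$. In round $t$ the forecaster sees the context $x_t$, chooses $p_t$ in a convex set, sees $y_t$, and suffers $\ell(p_t,y_t)\in[0,\infty]$. We assume that $\exp(-\ell(\cdot,y))$ is concave. This covers the logarithmic loss and, after rescaling, every nonnegative exp-concave loss.

An expert $f\in\mathcal F$ maps contexts to predictions. For a list $S$ of examples, let
$$L^*(S)=\inf_{f\in\mathcal F}\sum_{(x,y)\in S}\ell(f(x),y).$$
We assume $L^*(z_1,\dots,z_T)<\infty$. An interval $I=[s,t)=\{s,\dots,t-1\}$ is identified with its list of examples, and $\hat L(I)$ is the forecaster's loss on it.

**Regret criteria.** The *adaptive regret* and the *tracking regret* with $m$ changes are
$$\mathrm{AReg}=\max_I\{\hat L(I)-L^*(I)\},\qquad \mathrm{TReg}_m=\max_{I_0,\dots,I_m}\sum_{i=0}^m\{\hat L(I_i)-L^*(I_i)\}.$$
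The second maximum is over partitions of the rounds into intervals. Empty intervals are allowed in both, and $\mathrm{TReg}_m\le(m+1)\,\mathrm{AReg}$.

**Access to the class.** A *reduction* reaches $\mathcal F$ only through copies of a deterministic base learner. It has four operations:

- start a new copy;
- feed a copy an observed example;
- ask a copy for its prediction at a revealed context;
- read the *score* $V(S)$ of a copy that has been fed the list $S$.

The reduction has *overhead* $K$ if it makes at most $KT$ operations in expectation on every instance. It is *forward* if each copy is fed $z_s,z_{s+1},\dots$ for some $s$ and is only asked to predict the next of these examples. The reductions in [2, 5, 6, 7, 8] are deterministic and forward.

## 3 Tracking Algorithm

**Notation and assumptions.** Let $w(t)$ be the largest power of two dividing $t$, and put $H=\lfloor\log_2T\rfloor+1$. The following conditions hold for a known $\rho$ and every list $S$ of at most $T$ observed examples.

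**Assumption 3.1.** A new copy that predicts and then receives the examples of $S$, one at a time, has total loss at most $L^*(S)+\rho$.

This is the usual static regret guarantee.

**Assumption 3.2.** $L^*(S)\le V(S)\le L^*(S)+\rho$.

For exponential weights with prior $\pi$, the score is the negative logarithm of the normalizing constant:
$$V(S)=-\ln\int\exp\Big(-\sum_{(x,y)\in S}\ell(f(x),y)\Big)\,d\pi(f).$$
It is at least $L^*(S)$, and by Jensen's inequality it is at least the learner's loss. The usual regret analysis proves $V(S)\le L^*(S)+\rho$, and thus verifies both assumptions. A uniform prior on a finite class gives $\rho=\ln|\mathcal F|$.

Put $\lambda=\rho+3\ln T$. We combine predictors with the *mixing rule* of Lemma S.1 in the Supplement. It loses at most $3\ln T$ to any predictor, on any interval throughout which that predictor is active.

### 3.1 Detection step

The *baseline* is the classical dyadic scheme. In each round $s$ it starts a copy, keeps it active on $[s,s+w(s))$, and mixes the active copies. Write $L_B$ for its loss and
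$$R(I)=L_B(I)-L^*(I)$$
for its regret. We run $J$ detectors that look for intervals on which $R$ is large.

> **Algorithm 1: Backward scan at the start of round $t$**
>
> 1. Start a new copy. For $s=t-1,t-2,\dots,t-w(t)+1$, feed it $z_s$ and record
> $$\hat R[s,t)=L_B[s,t)-V(z_{t-1},\dots,z_s).$$
> 2. For $j=1,\dots,J$, let $a_j$ be the time of the last $j$-alarm, or $1$ if there has been none. If some recorded $s\ge a_j$ satisfies $\hat R[s,t)\ge5j\lambda$, raise a *$j$-alarm* at time $t$. Call one such interval $[s,t)$ its *witness*.

The witnesses of one detector are disjoint. By Assumption 3.2,
$$R-\rho\le\hat R\le R \tag{1}$$
on every recorded interval. The baseline and the alarms are deterministic functions of the data.

### 3.2 Prediction step

Every alarm starts a new copy, whose lifetime is measured in alarms of the same detector.

> **Algorithm 2: Prediction in round $t$**
>
> 1. Run Algorithm 1.
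> 2. For each detector that has just raised an alarm, say its $i$-th, start a new copy. Independently draw an integer $\xi$ with
> $$\Pr(\xi\ge a)=\min\{1,k^2/a^2\},\qquad a=1,2,\dots$$
> Set $\xi'=\max\{\xi,k^2\}$ if $k$ divides $i$, and $\xi'=\xi$ otherwise. The copy will be discarded when this detector raises its $(i+\xi')$-th alarm.
> 3. Predict by mixing the baseline with the active copies created in Step 2.
> 4. Observe $y_t$ and update the baseline, these copies and the mixing weights.

### 3.3 Selection of the lifetimes and the number of detectors

Given $K$ with $\ln T\le K\le T$, take
$$k=\lceil20\sqrt K\rceil,\qquad J=1+\Big\lceil\log_{3/2}\frac{\ln T}{\ln K}\Big\rceil. \tag{2}$$

To see why, let $N_j$ count the $j$-alarms in an interval. If some $N_j$ is at most $k^2$, two copies cover the interval from its first $j$-alarm onward. If the counts are large and $N_{j+1}\ge N_j^{2/3}$ for some $j$, then many randomly retained copies beat the baseline, and their gains cancel its entire regret. Otherwise the counts fall doubly exponentially, which cannot continue through $J$ detectors.

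## 4 Theoretical Analysis

The first result bounds the regret and the cost of the algorithm.

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, and let $\ln T\le K\le T$. With the parameters (2), Algorithm 2 has overhead $O(K)$ and uses $O(KT)$ further arithmetic operations in expectation. On every sequence,*
$$\Pr\big(\mathrm{AReg}\le5(J+1)\lambda\big)\ge1-\frac1T,\qquad \mathbb E\,\mathrm{AReg}\le(5J+7)\lambda .$$

At $K=\ln T$, the tracking regret is therefore $O((m+1)(\rho+\log T)\log\log T)$, simultaneously for all $m$.

The lower bounds use the logarithmic loss. The base learner is the Bayesian mixture with uniform prior on a finite indexed family $\mathcal F$. Its marginal likelihood is
$$Z(S)=\frac1{|\mathcal F|}\sum_{f\in\mathcal F}\prod_{(x,a)\in S}f(a\mid x).$$
We give the reduction a stronger form of access. A *call* names a list $S$ of any length and a context $x$, and returns $Z(S+(x,a))$ for every label $a$. The contexts must have been revealed, but the labels in $S$ are arbitrary. Each operation of Section 2 can be simulated with at most one call.

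For $K\ge1$ and integers $b\ge1$ and $q\ge2$, put $Q=\lceil16Kb(\log_2T)^2\rceil$.

**Theorem 4.2.** *Let $1\le m\le T/b$. For every randomized reduction making at most $KT$ calls in expectation, there are a family of at most $T^2q^b$ experts on $q+1$ labels and a sequence for which*
$$\mathbb E\,\mathrm{TReg}_m\ge\frac{m\,b\ln q}{4}\,\max\Big\{1,\ \log_2\frac{\ln(T/m)}{\ln Q}\Big\}.$$

For the two restricted types of reduction, the lost factor is exponentially larger.

**Theorem 4.3.** *Let $b\le T$. Suppose that a reduction is either (a) deterministic and makes at most $KT$ calls, or (b) forward, possibly randomized, with overhead $K$. Then there are a family of at most $T^2q^b$ experts on $q+1$ labels and a sequence for which*
$$\mathbb E\,\mathrm{TReg}_1\ge\frac{b\ln q}{2}\,\max\Big\{1,\ \Big\lfloor\frac{\ln T}{\ln Q}\Big\rfloor\Big\}.$$

Together these results determine the minimax rate. Let $\mathfrak M(T,K,\rho)$ be the infimum, over reductions with overhead $K$, of the worst-case value of $\mathbb E\,\mathrm{AReg}$. The worst case is over all losses, classes, base learners and sequences satisfying our assumptions.

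**Corollary 4.4.** *There is a universal constant $c$ such that, for $\rho\ge4\ln T$ and $c\ln T\le K\le T$,*
$$\mathfrak M(T,K,\rho)=\Theta\Big(\rho\,\ln\frac{2\ln T}{\ln K}\Big).$$
*If only deterministic reductions, or only forward reductions, are allowed, the value is $\Theta(\rho\ln T/\ln K)$ for $c\ln^2T\le K\le T$.*

### 4.1 Remarks

Adaptive regret $O(\rho)$ requires $K=T^{\Omega(1)}$, so the polynomial overhead in [7] cannot be avoided in general. Theorems 4.1 and 4.2 also give the minimax tracking regret for $1\le m\le\sqrt T$, which is of order $m\,\mathfrak M(T,K,\rho)$.

The proof of the corollary uses a large alphabet in order to cover every $\rho$. When $\rho\le K^{O(1)}$, and in particular when $\rho$ is polylogarithmic in $T$, three labels suffice. Indeed, $q=2$ and $b=\lfloor\rho/(2\ln2)\rfloor$ still give $\ln Q=O(\ln K)$.

## 5 Examples

The table shows the order of the minimax adaptive regret, divided by $\rho$, for several budgets.

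| Overhead | Deterministic or forward reductions | All reductions |
|---|---|---|
| $\log^3T$ | $\log T/\log\log T$ | $\log\log T$ |
| $\exp(\sqrt{\log T})$ | $\sqrt{\log T}$ | $\log\log T$ |
| $T^{1/\log\log T}$ | $\log\log T$ | $\log\log\log T$ |
| $T^\gamma$ | $1/\gamma$ | $\log(2/\gamma)$ |

Theorem 4.1 applies to any Bayesian mixture with a uniform redundancy bound. An example is context-tree weighting of bounded depth [20], where $x_t$ is the string of preceding symbols. The backward scan reorders the pairs $(x_t,y_t)$ and keeps each symbol attached to its original context. The theorem also applies to any learner satisfying Assumption 3.1 that is paired with an incremental empirical risk minimizer, whose optimal value serves as the score.

## 6 Conclusion and Discussion

We have determined, up to constants, how much regret a black-box tracking method must give up for a given overhead of at least logarithmic order. With polylogarithmic overhead, the factor is $\log\log T$. The improvement comes from using the baseline's failures in two ways. Rare failures identify a few restart times, all of which can be followed. Frequent failures can be sampled, and the resulting gains pay for those that are missed.

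The results have limits. The algorithm needs the score, stores the past examples, and assumes that the sequence does not react to its random choices. Its cost is amortized and bounded in expectation. The lower bounds concern oracle access, so they do not exclude better algorithms that use the structure of a particular class.

## 7 The Hard Instances

All three lower bounds use one construction. The context is $x_t=t$, the label set is $\mathbb Z_q\cup\{\bot\}$, and every true label $y_t$ lies in $\mathbb Z_q$.

**Layout.** Divide the rounds into $n=\lceil T/b\rceil$ *chunks* of $b$ rounds, the last possibly shorter. Let $r(t)$ be the position of round $t$ in its chunk.

Take $m$ ordered trees of depth $h$. In each tree there are $M_i$ nodes at depth $i$, and for $i<h$ each of them has $B_i$ children. Our parameters will satisfy
$$h+1\le\log_2T,\qquad b(h+1)mM_h\le T. \tag{3}$$
Give each node of depth $i$ a *zone* of $d_i$ consecutive full chunks, where
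$$d_i=\Big\lfloor\frac{T}{b(h+1)mM_i}\Big\rfloor\ge\frac{T}{2b(h+1)mM_i}. \tag{4}$$
The zones use at most $\lfloor T/b\rfloor$ chunks. Place them consecutively from round 1, tree by tree, in post-order, so that a node comes after its descendants. The zones of a node and its descendants then form an interval, called its *span*. For a leaf $u$, let $s_u$ be the first round of its zone.

**Hidden choices.** Each internal node $v$ has a distinguished child $c(v)$, its *heir*. Following heirs from $v$ leads to a leaf $u(v)$, with $u(v)=v$ for a leaf. Each node is either unmarked or has one *marked* chunk $e_v$ in its zone. For a leaf $u$, put
$$E_u=\{e_v:\ v\text{ is marked and }u(v)=u\}.$$

**Experts.** For a leaf $u$ and a chunk $e$, define
$$P_{u,e}=\begin{cases}\{e\},&e\notin E_u,\\ E_u,&e=\min E_u,\\ \emptyset,&\text{otherwise.}\end{cases}$$
There is one expert $(u,e,\sigma)$ for every $\sigma\in\mathbb Z_q^b$. In round $t$ it predicts:

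- $\bot$ with certainty, if $t<s_u$;
- $y_t+\sigma_{r(t)}$ with certainty, if $t\ge s_u$ and the chunk of $t$ belongs to $P_{u,e}$;
- the uniform distribution on $\mathbb Z_q$, otherwise.

There are at most $T^2q^b$ experts.

**Comparator.** An expert $(u,e,0)$ loses at most $\ln q$ per round from $s_u$ onward. The first leaf has $s_u=1$, so $L^*(z_1,\dots,z_T)$ is finite.

Let $u_1,\dots,u_m$ be the leaves reached by following heirs from the roots. Begin with an expert of the first leaf having $\sigma=0$. At time $s_{u_i}$ switch to $(u_i,\min E_{u_i},0)$, using any chunk if $E_{u_i}$ is empty. This strategy makes at most $m$ changes and has zero loss on every $E_{u_i}$. Its total loss is at most
$$\Big(T-b\sum_{i=1}^m|E_{u_i}|\Big)\ln q. \tag{5}$$

## 8 Proofs

### 8.1 Proof of Theorem 4.1

For $s\le r\le t$ we have $L^*[s,t)\ge L^*[s,r)+L^*[r,t)$. Hence
$$R[s,t)\le R[s,r)+R[r,t), \tag{6}$$
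and the forecaster's regret is subadditive in the same way. Assumption 3.1 and Lemma S.1 give
$$R[s,t)\le\lambda\qquad\text{if } t\le s+w(s). \tag{7}$$
The step $s\mapsto s+w(s)$ at least doubles $w$. Every interval thus splits into at most $H$ pieces of the form (7), and
$$R(I)\le H\lambda\qquad\text{for all }I. \tag{8}$$

Lemma S.1, applied to the final mixture, gives two more facts. On every interval,
$$\hat L(I)\le L_B(I)+\lambda. \tag{9}$$
If a copy started by an alarm at time $\tau$ is active throughout $[\tau,t)$, then
$$\hat L[\tau,t)\le L^*[\tau,t)+\lambda. \tag{10}$$
The lemma applies because at most $1+JT\le T^2$ predictors are active.

**Lemma 8.1.** *If there is no $j$-alarm strictly between $s$ and $t$, then $R[s,t)\le(5j+2)\lambda$.*

*Proof.* Assume $s<t$, and let $r\in[s,t)$ maximize $w(r)$. Both $r-w(r)$ and $r+w(r)$ are divisible by $2w(r)$, so neither lies in $[s,t)$. Thus $r-w(r)<s$ and $t\le r+w(r)$. By (7), $R[r,t)\le\lambda$, which settles the case $r=s$.

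If $r>s$, the scan at time $r$ recorded $[s,r)$, and at that time $a_j\le s$. No $j$-alarm was raised, so (1) gives $R[s,r)<5j\lambda+\rho$. Now apply (6). ∎

**Lemma 8.2.** *Let $[s,t)$ be a witness of detector $j+1$. There is a $j$-alarm strictly between $s$ and $t$, and the first such time $\tau$ satisfies $R[\tau,t)\ge3\lambda$.*

*Proof.* By (1), $R[s,t)\ge5(j+1)\lambda$. Lemma 8.1 shows that $\tau$ exists and that $R[s,\tau)\le(5j+2)\lambda$. The claim follows from (6). ∎

Fix $I=[s_0,t_0)$, and let $N_j$ be the number of $j$-alarms strictly between $s_0$ and $t_0$. These counts are not random.

**Case 1: $N_j\le k^2$ for some $j$.** Let $\tau$ be the first of these $j$-alarms, or $t_0$ if there is none. By Lemma 8.1 and (9), the forecaster's regret on $[s_0,\tau)$ is at most $(5j+3)\lambda$.

If $\tau<t_0$, let $i$ be the index of this alarm, and let $i'$ be the least multiple of $k$ with $i'\ge i$. Every lifetime is at least $k$, so copy $i$ is not discarded before alarm $i'$. If alarm $i'$ occurs in $I$, its copy has lifetime at least $k^2\ge N_j$ and stays active to the end of $I$. Thus $[\tau,t_0)$ splits into at most two pieces satisfying (10). With certainty,
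$$\hat L(I)-L^*(I)\le(5j+5)\lambda\le5(J+1)\lambda .$$

**Case 2: $N_j>k^2$ for all $j$.** There is a $j<J$ with $N_{j+1}^3\ge N_j^2$. Otherwise (2) would give
$$N_J\le T^{(2/3)^{J-1}}\le K\le k^2.$$

Fix such a $j$. Each $(j+1)$-alarm counted by $N_{j+1}$, except possibly the first, has its witness inside $I$. This gives $W=N_{j+1}-1$ disjoint witnesses in $I$. We have $W\ge k^2$, and since $N_{j+1}\ge5$,
$$W^3\ge N_{j+1}^3/2\ge N_j^2/2.$$

For one of these witnesses $[s,t)$, let $a$ be the number of $j$-alarms strictly between $s$ and $t$, and let $\tau$ be the first. Call the witness *caught* if the copy started by this alarm has $\xi\ge a$. In that event the copy is active throughout $[\tau,t)$. Different witnesses use different copies, so these events are independent.

The numbers $a$ sum to at most $N_j$, so at least $W/2$ of them are at most $2N_j/W$. The number $X$ of caught witnesses therefore satisfies
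$$\mathbb EX\ge\frac W2\min\Big\{1,\frac{k^2W^2}{4N_j^2}\Big\}\ge\frac{k^2}{16}\ge25\ln T.$$
By Lemma S.2, $X\ge12\ln T\ge H+1$ with probability at least $1-T^{-3}$.

For a caught witness, (10) and Lemma 8.2 give
$$\hat L[\tau,t)\le L_B[\tau,t)-2\lambda .$$
Removing these $X$ disjoint intervals from $I$ leaves at most $X+1$ intervals, to which we apply (9). Summing and using (8),
$$\hat L(I)\le L_B(I)-2X\lambda+(X+1)\lambda\le L^*(I)+(H+1-X)\lambda .$$
So the regret on $I$ is at most zero with probability at least $1-T^{-3}$.

A union bound over at most $T^2$ intervals proves the probability statement. By (8) and (9), $\mathrm{AReg}\le(H+1)\lambda$ always. Since $(H+1)/T\le2$, the bound on the expectation follows.

**Cost.** The baseline has at most one active copy for each value of $w$, so it uses at most $3HT$ operations. The scans use at most $2\sum_tw(t)\le2HT$ operations. In any round, the expected number of active copies of one detector is at most
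$$k+\sum_{a\ge1}\min\{1,k^2/a^2\}\le3k,$$
where the first term counts the multiples of $k$ among its last $k^2$ alarms. The overhead is thus at most $5H+9kJ$. This is $O(K)$, because $K\ge\ln T$ and $J=O(\ln\ln T)=O(\sqrt K)$.

With prefix sums of $L_B$ and running maxima of $\hat R$, the detectors need $O(w(t)+J)$ arithmetic operations in round $t$. Mixing takes time linear in the number of active predictors. ∎

### 8.2 What a call reveals

For a list $S$, let $S^\circ$ be the sublist with labels in $\mathbb Z_q$. A chunk is *touched* if it contains a round of $S^\circ$. A leaf $u$ is *compatible* with $S$ if all pairs in $S^\circ$ have rounds at least $s_u$ and all pairs labeled $\bot$ have rounds below $s_u$. Experts of incompatible leaves give $S$ probability zero.

For a set $P$ of chunks, define
$$\varphi(P)=q^{-b}\sum_{\sigma\in\mathbb Z_q^b}\ \prod_{\substack{(t,a)\in S^\circ\\ \text{chunk of }t\text{ in }P}}q\,\mathbf 1\{a=y_t+\sigma_{r(t)}\},$$
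$$\psi(P)=\varphi(P)-1-\sum_{e\in P}\big(\varphi(\{e\})-1\big).$$
Let $U$ be the number of leaves. Summing over the experts and using $\varphi(\emptyset)=1$ gives
$$Z(S)=\frac{q^{-|S^\circ|}}{Un}\sum_{u\text{ compatible}}\Big(\sum_{e=1}^n\varphi(\{e\})+\psi(E_u)\Big). \tag{11}$$

For fixed $S$, the value $\varphi(\{e\})$ does not depend on the true labels, as one sees by translating $\sigma$. The value $\psi(P)$ depends only on the touched chunks in $P$ and their true labels. It vanishes if $P$ contains at most one touched chunk.

For a call made during chunk $e$, define its *default answer* by replacing every $E_u$ in (11) with $E_u\cap[1,e)$. Suppose $e$ lies in the zone of $v$. The call *points at* a child of $v$ if, for some list $S'$ that it evaluates, the earliest round of $(S')^\circ$ lies in that child's span. This earliest round is the same for all lists $S+(x,a)$ with $a\ne\bot$. Hence a call points at no more than two children.

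**Lemma 8.3.** *Fix a call made during chunk $e$.*

*(i) Its true answer depends only on the sets $E_u\cap[1,e]$ and the true labels through chunk $e$. Its default answer depends only on the sets $E_u\cap[1,e)$ and the true labels of earlier chunks.*

*(ii) The two answers agree unless $e=e_v$ for an internal node $v$ and the call points at $c(v)$.*

*Proof.* The call touches no chunk after $e$, so (i) follows from (11). The two answers also agree if $e$ is unmarked.

Suppose $e=e_v$. Only the term of $u=u(v)$ can differ. If it differs for a list $S'$, then $u$ is compatible with $S'$, and $S'$ touches some $e'\in E_u$ with $e'<e$. Without such an $e'$, both values of $\psi$ would be zero.

The chunk $e'$ belongs to a node on the path from $u$ to its root, and that node's zone precedes the zone of $v$. So $v$ is internal, and both $e'$ and $s_u$ lie in the span of $c(v)$. The earliest round of $(S')^\circ$ is at least $s_u$ and no later than the end of $e'$. It therefore lies in this span too. ∎

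We count all calls made after seeing $y_{t-1}$ and before issuing $p_t$ as belonging to round $t$.

### 8.3 Proof of Theorem 4.2

Take $B_i=QM_i$, so that $M_i=Q^{2^i-1}$. Let $h\ge0$ be the largest integer with $Q^{2^h}\le T/m$, or $h=0$ if there is none. If $h\ge1$, then $h+1\le2^h\le\log_2T$ and $mM_h\le T/Q$, which gives (3). If $h=0$, then (3) follows from $mb\le T$. In both cases, $h+1$ is at least the maximum in the theorem. By (4),
$$d_iB_i\ge\frac{QT}{2b(h+1)m}\ge\frac{8KT}{m}\qquad(i<h). \tag{12}$$

Make all the following choices independently. The true labels are uniform in $\mathbb Z_q$, and the heirs are uniform. Each node is unmarked with probability $1/2$, and otherwise has a uniform mark in its zone. By (5), the comparator's expected loss is at most
$$\big(T-bm(h+1)/2\big)\ln q. \tag{13}$$

The *default run* of chunk $e$ starts from the reduction's actual state at the beginning of the chunk. It uses the same random seed and true labels, but receives default answers. Say that chunk $e$ is *exposed* if $e=e_v$ for an internal node $v$ and some call in its default run points at $c(v)$.

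**Few chunks are exposed.** Let $e$ lie in the zone of an internal node $v$ of depth $i$. Condition on:

- the seed and all true labels through chunk $e$;
- the heirs and marks of all nodes whose zones end before $e$;
- whether $v$ has a mark before $e$ and, if so, its mark and heir.

These data determine the sets $E_u\cap[1,e)$. By Lemma 8.3(i), they determine the actual run before $e$ and the default run of $e$. Let $D$ be the number of calls in the latter.

If $v$ has a mark before $e$, the chunk is not exposed. Otherwise, let $g\ge1$ be the number of chunks in the zone from $e$ onward. The conditional probability of $e_v=e$ is $\alpha=1/(d_i+g)$, and $c(v)$ is still uniform and independent of the mark. The conditional probability of exposure is therefore at most $2\alpha D/B_i$.

With conditional probability $1-\alpha$, the chunk is unmarked and the actual run equals the default run. The actual number $Y_e$ of calls in the chunk thus has conditional mean at least $(1-\alpha)D$. Since $\alpha/(1-\alpha)\le1/d_i$, averaging gives
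$$\Pr(e\text{ is exposed})\le\frac{2\,\mathbb EY_e}{d_iB_i}.$$
Now $\sum_e\mathbb EY_e\le KT$. By (12), the expected number of exposed chunks is at most $m/4$.

**Loss of the reduction.** For a round $t$ in chunk $e$, let $A_t$ be the event that $e$ is exposed by a call of the default run made before the prediction in round $t$. By Lemma 8.3(ii) and induction over the calls, the actual and default predictions agree outside $A_t$.

By Lemma 8.3(i), both $A_t$ and the default prediction are functions of the seed, the hidden choices and $y_1,\dots,y_{t-1}$. They are therefore jointly independent of $y_t$. Every prediction has expected logarithmic loss at least $\ln q$ on an independent uniform label, and losses are nonnegative. Hence
$$\mathbb E\,\ell(p_t,y_t)\ge\big(1-\Pr(e\text{ is exposed})\big)\ln q.$$

The reduction's expected total loss is at least $(T-bm/4)\ln q$. Subtracting (13), its expected tracking regret is at least $m(h+1)b\ln q/4$. Some fixed instance attains at least this average. ∎

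### 8.4 Proof of Theorem 4.3

Take $m=1$ and $B_i=Q$, so that $M_i=Q^i$. Put $h+1=\max\{1,\lfloor\ln T/\ln Q\rfloor\}$. Condition (3) holds as before, since $M_h\le T/Q$ when $h\ge1$.

**(a) Deterministic reductions.** We build the instance chunk by chunk. Give the default answer to every call. Choose $y_t\in\mathbb Z_q$ with the least predicted probability, so that every round costs at least $\ln q$. Assign the marks as follows.

- Mark the first chunk of every leaf.
- After each chunk in the zone of a still unmarked internal node $v$, check whether some marked child was not pointed at during that chunk. If so, mark the chunk and make that child the heir.
- If $v$ ends its zone unmarked, choose its heir arbitrarily.

By Lemma 8.3, every answer given is the true answer for the final instance. At each stage the answers are also consistent with an instance having no further marks, so the simulation terminates. By construction, all nodes on the heir path from a marked node are marked. By (5), it suffices to prove that the root is marked, since then $\mathrm{TReg}_1\ge(h+1)b\ln q$.

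This is immediate if $h=0$. Otherwise put $\varepsilon=1/(h+1)$. Call a node of depth $i<h$ *expensive* if at least $\varepsilon Qd_i/2$ calls are made in its zone. Let $\delta_i$ be the fraction of depth-$i$ nodes that are expensive. Then $\sum_i\delta_iM_i\varepsilon Qd_i/2\le KT$, and (4) gives
$$\sum_{i<h}\delta_i\le\frac{4Kb(h+1)^2}{Q}\le\frac14 .$$

If an internal node stays unmarked, all its marked children were pointed at in every chunk of its zone. So either the node is expensive, or more than $(1-\varepsilon)Q$ of its children are unmarked. The fraction $\beta_i$ of unmarked nodes at depth $i$ therefore satisfies
$$\beta_h=0,\qquad\beta_i\le\delta_i+\frac{\beta_{i+1}}{1-\varepsilon}.$$
It follows that $\beta_0\le(1+1/h)^h/4<1$, so the root is marked.

**(b) Forward reductions.** Draw the labels and heirs uniformly and independently. Give independent uniform marks to the $h+1$ nodes on the heir path from the root, and leave all other nodes unmarked. Let $u^*$ be the leaf of this path. We compare the actual run with the *reference run*, which has the same seed and labels on the instance with no marks.

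Associate with an operation the pair $(s,t)$, where $s$ is the copy's first round and $t$ is the latest round it has been fed or asked to predict, including in this operation. Operations with no such pair reveal nothing. Call the operation a *hit* if, for some internal node $v$ on the path, $t$ lies in chunk $e_v$ and $s$ lies in the span of $c(v)$.

By (11), an answer can differ from its value on the instance with no marks only if $s\ge s_{u^*}$ and $[s,t]$ meets two marked chunks. Let $e_v$ be the second marked chunk it meets. Then $s$ lies in the span of $c(v)$. The copy moves through consecutive rounds, so it made a hit when it reached $e_v$. Thus the two runs agree until the first hit.

The reference run is independent of the heirs and marks. For a fixed pair with $t$ in a zone of depth $i<h$, a hit requires the path to contain a specified node of depth $i+1$, and its parent to have a specified mark. By (4), this has probability at most
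$$\frac1{M_{i+1}d_i}\le\frac{2b(h+1)}{QT}\le\frac1{8KT}.$$
The reference run therefore contains a hit with probability at most $1/8$.

Condition on the heirs and marks. In an unmarked chunk, Lemma 8.3 shows that $p_t$ is independent of $y_t$, so its expected loss is at least $\ln q$. In a marked chunk, the reference prediction and the event of no hit so far are jointly independent of $y_t$. The expected loss in such a round is thus at least $\ln q$ times the conditional probability of no hit.

There are exactly $b(h+1)$ marked rounds. After averaging, the expected total loss is at least $(T-b(h+1)/8)\ln q$. By (5), the expected regret is at least $\frac78(h+1)b\ln q$, and some fixed instance attains at least this value. ∎

### 8.5 Proof of Corollary 4.4

For the lower bounds, take $m=b=1$ and $q=\lfloor\exp(\rho/2)\rfloor$. Then $\ln|\mathcal F|\le2\ln T+\rho/2\le\rho$, so both assumptions hold. Also $\ln q\ge\rho/4$, and $\ln Q=O(\ln K)$ because $K\ge\ln T$. Apply Theorems 4.2 and 4.3 together with $\mathrm{AReg}\ge\mathrm{TReg}_1/2$.

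The unrestricted upper bound is Theorem 4.1 with $K$ divided by a suitable constant, since $\lambda\le2\rho$.

The restricted upper bound is the trade-off of [7], and we recall an argument for it. Fix an integer $g\ge2$. If $g^i$ is the largest power of $g$ dividing $s$, keep the copy started at $s$ until the next multiple of $g^{i+1}$. At most $g(1+\log_gT)$ copies are active at once. Every interval splits into at most $1+\log_gT$ initial pieces of lifetimes, so mixing gives regret at most $\lambda(1+\log_gT)$. This reduction is deterministic and forward. Taking $g=\lceil\sqrt K\rceil$ meets the budget when $K\ge c\ln^2T$ and $c$ is large enough. ∎

## References

1. N. Merhav. On the minimum description length principle for sources with piecewise constant parameters. *IEEE Trans. Inform. Theory*, 1993.
2. F. Willems. Coding for a binary independent piecewise-identically-distributed source. *IEEE Trans. Inform. Theory*, 1996.
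3. M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
4. G. Shamir and N. Merhav. Low-complexity sequential lossless coding for piecewise-stationary memoryless sources. *IEEE Trans. Inform. Theory*, 1999.
5. F. Willems and M. Krom. Live-and-die coding for binary piecewise i.i.d. sources. *ISIT*, 1997.
6. E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. *ICML*, 2009.
7. A. György, T. Linder and G. Lugosi. Efficient tracking of large classes of experts. *IEEE Trans. Inform. Theory*, 2012. arXiv:1110.2755.
8. J. Veness, M. White, M. Bowling and A. György. Partition tree weighting. *Data Compression Conference*, 2013.
9. L. Zhang, T. Yang, R. Jin and Z.-H. Zhou. Dynamic regret of strongly adaptive methods. *ICML*, 2018.
10. S. Yang, W. Yang and L. Zhang. Strongly adaptive online learning achieves uniform discounted regret. arXiv:2610.39292, 2026.
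11. Z. Lu and E. Hazan. On the computational efficiency of adaptive and dynamic regret minimization. arXiv:2207.00646, 2022.
12. E. Hazan and T. Koren. The computational power of optimization in online learning. *STOC*, 2016.
13. A. Assos, A. Brahmbhatt and E. Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.
14. P. Fearnhead and Z. Liu. On-line inference for multiple changepoint problems. *J. Roy. Statist. Soc. B*, 2007.
15. P. Gopalan, T. S. Jayram, R. Krauthgamer and R. Kumar. Estimating the sortedness of a data stream. *SODA*, 2007.
16. J. Geng and G. Michailidis. Neural network-based change point detection for large-scale time-evolving data. arXiv:2503.09541, 2025.
17. Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.
18. D. Adamskiy, W. Koolen, A. Chernov and V. Vovk. A closer look at adaptive regret. *JMLR*, 2016.
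19. N. Alon and B. Schieber. Optimal preprocessing for answering on-line product queries. Technical report, Tel Aviv University, 1987.
20. F. Willems, Y. Shtarkov and T. Tjalkens. The context-tree weighting method: basic properties. *IEEE Trans. Inform. Theory*, 1995.

## Supplement

The proofs use two standard lemmas.

**Lemma S.1 (mixing rule).** *Suppose that each predictor is active on an interval and has finite losses, and that between $1$ and $T^2$ predictors are active in each round. There is a rule whose loss exceeds that of any predictor by at most $3\ln T$, on every interval throughout which that predictor is active.*

*Proof.* A new predictor has weight zero. At the start of each round, discard the inactive predictors and add $1$ to every active weight. Predict the weighted average $p_t$ of the active predictions $p_{i,t}$. After seeing $y_t$, multiply weight $i$ by
$$\exp\big(\ell(p_t,y_t)-\ell(p_{i,t},y_t)\big).$$
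By concavity of $\exp(-\ell(\cdot,y_t))$, this multiplication does not increase the total weight. The total weight is therefore at most $T^3$ at all times.

If predictor $i$ is active throughout $I$, its weight is at least $1$ when the first prediction in $I$ is made. At the end of $I$, its weight is at least the exponential of the rule's excess loss over $i$ on $I$. Taking logarithms proves the claim. ∎

**Lemma S.2 (Chernoff bound).** *If $X$ is a sum of independent Bernoulli variables, then*
$$\Pr(X\le\mathbb EX/2)\le\exp(-\mathbb EX/8).$$
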